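# A Short Proof of Geometric Convergence for Data Augmentation in Finite Mixtures

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Diebolt and Robert showed that data augmentation for a finite mixture converges uniformly geometrically, by applying finite Markov chain theory to the allocations and transferring the result to the parameters. We give a proof that needs neither step. The transition density of the parameters is an average of finitely many densities, so it lies between their minimum and their maximum. Subtracting the minimum gives one identity, from which the convergence of both chains and of all finite posterior expectations follows, with explicit constants. We assume a proper posterior, positive weights and component supports that do not depend on the parameters. For other supports, the same identity proves the theorem whenever the allocation chain is irreducible, a condition which is also necessary.

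*Keywords*: DATA AUGMENTATION; DOEBLIN CONDITION; DUALITY PRINCIPLE; GIBBS SAMPLING; MIXTURE MODELS; UNIFORM ERGODICITY

## 1. INTRODUCTION

### 1.1. *Sampling from Mixture Posteriors*

The posterior distribution of a $k$-component mixture, given $n$ observations, is a sum over $k^n$ allocations of the observations to the components. Data augmentation (Tanner and Wong, 1987) avoids computing this sum by simulating the allocation $z$ and the parameter $\theta$ in turn. The method is justified by theorem 1 of Diebolt and Robert (1994), which makes three assertions:

- both simulated sequences are ergodic Markov chains;
- the law of $\theta^{(m)}$ converges in total variation at a uniform geometric rate;
- the expectation of every function that is integrable under the posterior converges at that rate.

### 1.2. *Earlier Proofs*

The original argument, which is also the shortest published proof of the whole statement known to us, has three stages. A second kernel is formed, on the allocations, and seen to be irreducible and aperiodic. The convergence theorem for finite chains is then quoted, from Billingsley (1968). Finally, a *duality principle* carries the bounds over to the parameters. Robert (1995) and Roberts and Rosenthal (2001) developed this transfer in general settings, and Hobert *et al.* (2011) gave a spectral counterpart. The details of the original proof are in a technical report (Diebolt and Robert, 1990), which we have not seen.

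A different line of work bounds the kernel of a sampler from below and quotes Doeblin's theorem (see Roberts and Rosenthal (2004), theorem 8). Rosenthal (1993) and Petrone *et al.* (1998) obtained quantitative bounds for related samplers. The result closest to ours is proposition 1 of Berti *et al.* (2008), a minorization for two-component Gibbs samplers. It can be applied to mixtures once a set is chosen on which the completed likelihoods are bounded below. It then gives a total variation bound, but does not treat unbounded functions. Brown and Khare (2026) reach such functions by combining a uniform drift condition with a local minorization and spending one extra step of the chain.

### 1.3. *A Direct Argument*

Subtracting a common part from a kernel is the classical device of Markov and Doeblin, and we claim no novelty for it. We also use one extra step for unbounded functions, as Brown and Khare do. Our observation is that the finite sum defining the parameter kernel already displays both the lower and the upper bound that are needed. The contraction hidden in the finite chain theorem and the transfer to the parameters then become a single calculation. There is no second kernel, no small set or drift function to choose, and no convergence theorem to quote.

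Section 2.2 contains the whole proof. Sections 2.3 and 2.4 deal with parameter-dependent supports and with improper priors. Section 3 applies the same identity to the Gibbs sampler for normal mixtures with scales in a compact interval, where the duality principle is not available.

## 2. DATA AUGMENTATION

### 2.1. *The Model and the Algorithm*

The sample $x=(x_1,\ldots,x_n)$ is drawn from the density $\sum_{j=1}^k p_jf_j$. The parameter $\theta$ consists of the weights, which are positive, and of any unknown parameters of the $f_j$. An allocation $z$ has $z_{ij}=1$ if $x_i$ is assigned to component $j$, and $z_{ij}=0$ otherwise. The joint posterior is proportional to $\pi(\theta)L(\theta,z)$, where

$$
L(\theta,z)=\prod_{i=1}^n\prod_{j=1}^k\{p_jf_j(x_i)\}^{z_{ij}},
$$

and is assumed throughout to be proper. The prior density $\pi(\theta)$ is taken with respect to any $\sigma$-finite measure $\mathrm d\theta$, so no regularity is asked of the prior.

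Let $\mathcal Z$ be the finite set of allocations with $f(z|x)>0$. Let $\Theta$ be the set of parameters from which the algorithm can be run, namely those for which $f(\cdot|x,\theta)$ is defined and carried by $\mathcal Z$. This set has posterior probability 1. We abbreviate

$$
\pi^*(\theta)=\pi(\theta|x),\qquad \pi_z(\theta)=\pi(\theta|x,z),\qquad w=\min_{z\in\mathcal Z}f(z|x)>0,
$$

so that

$$
\pi^*=\sum_{z\in\mathcal Z}f(z|x)\,\pi_z,\qquad f(z|x)=\int f(z|x,\theta)\,\pi^*(\theta)\,\mathrm d\theta. \tag{2.1}
$$

Step $m$ of the algorithm draws $z^{(m)}\sim f(\cdot|x,\theta^{(m)})$ and then $\theta^{(m+1)}\sim\pi_{z^{(m)}}$. Each draw depends only on the one before, so $(\theta^{(m)})$ and $(z^{(m)})$ are homogeneous Markov chains. By equations (2.1), $\pi^*$ and $f(z|x)$ are invariant for them. The first chain has transition density

$$
K(\theta'|\theta)=\sum_{z\in\mathcal Z}f(z|x,\theta)\,\pi_z(\theta'). \tag{2.2}
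$$

We write $\pi^m$ and $f^m$ for the laws of $\theta^{(m)}$ and $z^{(m)}$, and identify a measure with its density when it has one. The total variation norm of a signed measure $\delta$ is $\|\delta\|_1=\int|\delta|$. As in Tierney (1994), *ergodic* means irreducible, aperiodic and positive Harris recurrent.

### 2.2. *Convergence*

We say that the components have *fixed supports* if the sets $\{f_j>0\}$ do not depend on $\theta$. This holds for known components and for exponential families, which are the cases worked out by Diebolt and Robert (1994). The assumption is removed, as far as it can be, in Section 2.3.

**Theorem 1.** Suppose that the posterior is proper, the weights are positive and the components have fixed supports. Then $g=\min_{z\in\mathcal Z}\pi_z$ has a positive integral. Take any $\rho\in(0,1)$ with $\rho\geqslant1-\int g$, and put $C=2/(w\rho)$. The following hold for every initial distribution and every $m\geqslant1$.

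(a) The laws of the parameters satisfy

$$
\int_\Theta|\pi^m(\theta)-\pi^*(\theta)|\,\mathrm d\theta\leqslant2\rho^m,\qquad |\pi^m(\theta)-\pi^*(\theta)|\leqslant C\rho^m\,\pi^*(\theta).
$$

(b) If $\mathbf E^\pi[\|h(\theta)\|\,|x]<\infty$, then

$$
\big\|\mathbf E^{\pi^m}[h(\theta)|x]-\mathbf E^\pi[h(\theta)|x]\big\|\leqslant C\,\mathbf E^\pi[\|h(\theta)\|\,|x]\,\rho^m.
$$

(c) The laws of the allocations satisfy $\sum_z|f^m(z)-f(z|x)|\leqslant2\rho^m$. Both chains are ergodic, and $\pi^*$ and $f(z|x)$ are their only invariant distributions.

*Proof.* With fixed supports, $L(\theta,z)>0$ for all $\theta$ when $z\in\mathcal Z$. Thus each of the finitely many $\pi_z$ is positive wherever the prior density is, and $\int g>0$.

By equation (2.2), $K(\cdot|\theta)$ is an average of the $\pi_z$. Each of these is at least $g$ and, by equations (2.1), at most $\pi^*/w$. Put $\delta_m=\pi^m-\pi^*$. Since $\pi^*$ is invariant and $\delta_m$ has total mass 0,

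$$
\delta_{m+1}(\theta')=\int\{K(\theta'|\theta)-g(\theta')\}\,\delta_m(\mathrm d\theta). \tag{2.3}
$$

The term in braces is non-negative, its integral over $\theta'$ is at most $\rho$, and its value is at most $\pi^*(\theta')/w$. Hence

$$
\|\delta_{m+1}\|_1\leqslant\rho\,\|\delta_m\|_1,\qquad|\delta_{m+1}(\theta')|\leqslant\|\delta_m\|_1\,\pi^*(\theta')/w. \tag{2.4}
$$

As $\|\delta_0\|_1\leqslant2$, this proves (a). Integrating the pointwise bound in (a) against $\|h\|$ proves (b). The bound in (c) follows from $f^m(z)-f(z|x)=\int f(z|x,\theta)\,\delta_m(\mathrm d\theta)$ on summing absolute values over $z$.

Ergodicity is now a matter of definitions. Prescribing $z^{(0)}$ amounts to starting one step later from $\pi_{z^{(0)}}$, so both chains converge uniformly in their starting points. This gives uniqueness of the invariant distributions. Moreover, if a set has invariant probability $\beta>0$, the chain lies in it with probability at least $\beta/2$ at every time from some $m_0$ on, whatever the start. So the chain is irreducible and aperiodic. It misses the set at all of the times $m_0,\ldots,lm_0$ with probability at most $(1-\beta/2)^l$, so it is Harris recurrent. $\square$

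The pointwise bound in (a) goes beyond the original statement: the *relative* error of the density is uniformly geometrically small. The rate can also be read from the conditional posteriors alone.

#### 2.2.1. *Example 1*

Take two known densities, both positive at every observation, and a uniform prior on the weight $p$ of the first. If $z$ assigns $i$ observations to that component, then

$$
\pi_z(p)=(n+1)\binom ni p^i(1-p)^{n-i}.
$$

The minimum over $i$ is $g(p)=(n+1)\min(p,1-p)^n$, attained at $i=0$ or $i=n$, and its integral is $2^{-n}$. Theorem 1 therefore holds with $\rho=1-2^{-n}$, whatever the data. This rate is explicit, but too conservative for choosing the length of a run.

### 2.3. *Parameter-dependent Supports*

Fixed supports were used only to show that $\int g>0$, and theorem 1 holds unchanged whenever this inequality does. Some condition is nevertheless needed.

#### 2.3.1. *Example 2*

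Let $x=(0,2)$ and $k=2$, and let $f_j$ be uniform on $[\gamma_j,\gamma_j+1]$. Put independent normal priors on the $\gamma_j$ and a uniform prior on the weight. The two allocations that separate the observations have positive posterior probability, but no value of $\theta$ is compatible with both. The allocation therefore never changes, and neither chain is ergodic.

The argument of Diebolt and Robert (1994) uses the irreducibility of $(z^{(m)})$, which rules out such cases. Identity (2.3) needs nothing more.

**Proposition 1.** Suppose that the posterior is proper, the supports being arbitrary. Conclusions (a)–(c) hold for some $\rho\in(0,1)$, with suitable finite constants in place of $2$ and $C$, if and only if $(z^{(m)})$ is irreducible on $\mathcal Z$.

*Proof.* Necessity is contained in (c). For sufficiency, note that the allocation can always stay where it is, because $f(z|x,\theta)>0$ wherever $\pi_z(\theta)>0$. With $r=|\mathcal Z|$, irreducibility then gives a $c\in(0,1)$ such that any allocation leads to any other, or to itself, in exactly $r-1$ steps with probability at least $c$. The $r$-step density therefore satisfies

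$$
K^r(\cdot|\theta)\geqslant c\sum_z\pi_z\geqslant c\pi^*.
$$

Identity (2.3), with $K^r$ and $c\pi^*$ in place of $K$ and $g$, gives $\|\delta_{m+r}\|_1\leqslant(1-c)\|\delta_m\|_1$. Hence $\|\delta_m\|_1\leqslant2(1-c)^{-1}\rho^m$ with $\rho=(1-c)^{1/r}$. The second inequality in (2.4) did not use $\int g>0$, so the proof of theorem 1 finishes as before. $\square$

### 2.4. *Improper Priors*

For improper priors, Diebolt and Robert (1994) retain only a set $A$ of allocations for which $\int\pi(\theta)L(\theta,z)\,\mathrm d\theta$ is finite. This replaces $L(\theta,z)$ by $L(\theta,z)\mathbf I_A(z)$. Provided that the total mass is positive, equations (2.1) and (2.2) hold for the resulting joint distribution. Theorem 1 and proposition 1 thus apply, with the same proofs, to the truncated sampler and its pseudoposterior.

## 3. GIBBS SAMPLING FOR NORMAL MIXTURES

When $\theta$ is updated in several blocks, the allocations need not form a Markov chain, and the duality principle is lost. Identity (2.3) does not use that property. As an illustration we recover the geometric ergodicity in proposition 2 of Diebolt and Robert (1994).

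Let $f_j$ be the $\mathcal N(\mu_j,\sigma_j^2)$ density. Take the conjugate prior: Dirichlet on $p$, $\mathcal N(\xi_j,\sigma_j^2/n_j)$ on $\mu_j$ given $\sigma_j$, and inverted gamma on $\sigma_j^2$. Truncate it to $a\leqslant\sigma_j\leqslant b$, where $0<a<b<\infty$. The sampler draws $z$, $p$, $\mu$ and $\sigma$ in turn from their full conditional distributions, each of which preserves the joint posterior.

**Proposition 2.** For this sampler there is a $\rho\in(0,1)$ such that $\|\pi^m-\pi^*\|_1\leqslant2\rho^m$ for every initial distribution and every $m$.

*Proof.* The transition density from $\theta=(p,\mu,\sigma)$ is an average over $z$ of the positive densities

$$
q_{z,\sigma}(\theta')=\pi(p'|x,z)\,\pi(\mu'|x,z,\sigma)\,\pi(\sigma'|x,z,\mu').
$$

Only the middle factor depends on $\sigma$. It is a product of $k$ normal densities, whose means are free of $\sigma$ and whose standard deviations are proportional to the $\sigma_j$. For $t\geqslant0$ and $a\leqslant s\leqslant b$,

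$$
s^{-1}\exp(-t/s^2)\geqslant(a/b)\,a^{-1}\exp(-t/a^2).
$$

The transition density is therefore at least the positive function $g=(a/b)^k\min_zq_{z,(a,\ldots,a)}$. Identity (2.3) gives the first inequality in (2.4), with $\rho=1-\int g$. $\square$

## 4. CONCLUSION

Under fixed supports, the convergence of data augmentation for mixtures rests on the bounds $\min_z\pi_z\leqslant K(\cdot|\theta)\leqslant\pi^*/w$. The lower bound gives the rate, and the upper bound extends it to every function that is integrable under the posterior. The convergence of the allocations, which was the starting point of the original proof, comes out as a consequence. The argument does not address the size of the optimal rate, for which the spectral analysis of Hobert *et al.* (2011) is the appropriate tool.
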